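\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\EFO}{EFO}
\DeclareMathOperator{\BSPE}{BSPE}
\newcommand{\vals}{\mathbf{v}}
\newcommand{\target}{\tilde{\mathbf{v}}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\lM}{\mathsf{M}}
\newcommand{\lS}{\mathsf{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}

\begin{document}

\title{\Large Limits of Sampling and Profit Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the biased sampling profit extraction auction of \citet{HH12b} can be improved against the envy-free benchmark in downward-closed permutation environments. Consider the auctions that partition the agents by rank, use the sample as the extractor's target, fall back on the Vickrey auction, and never let a market agent make a partition less likely by bidding more. Their best approximation ratio is exactly $23/5$. The original auction is one of them. With bias $2/5$ it is a $5$-approximation, which improves on the best published ratio of $6.51$; with bias $0.26$ its ratio exceeds $12.1$, contrary to the claimed $11$.

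We also give lower bounds for two wider classes. The ratio is at least $3$ if the market and the target are chosen, subject to a similar monotonicity condition, without knowledge of the feasibility constraint. It exceeds $2.55$, already for digital goods, if a winner cannot evict another winner by bidding more. In particular, no randomized clock auction attains the optimal digital goods ratio of $2.42\ldots$.
\end{abstract}

A prior-free auction must learn its prices from the agents who will pay them. A simple way to do this truthfully is to learn from some agents and sell to others, and to make sure that a buyer cannot change what is learned by raising her bid. This paper measures the revenue that this approach gives up.

Revenue is compared to the \emph{envy-free benchmark} of \citet{HY11}. A downward-closed permutation environment assigns $n\ge2$ agents uniformly at random to the elements of a downward-closed set system. The achievable vectors of service probabilities form a symmetric, convex, downward-closed set $X$. For values $v_1\ge\dots\ge v_n$,
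\[
 \EFO(\vals)=\max\Big\{\sum\nolimits_k k\,v_k\,(x_k-x_{k+1}) \;:\; \xs\in X,\ x_1\ge\dots\ge x_n\ge x_{n+1}=0\Big\}.
\]
An auction is a $\beta$-approximation if its expected revenue is at least $\EFO(\vals^{(2)})/\beta$ for every $n$, environment, and profile, where $\vals^{(2)}=(v_2,v_2,v_3,\dots,v_n)$. For digital goods, where every set is feasible, the benchmark is $\max_{k\ge2}kv_k$. Incentive compatibility is in expectation over the coins and the permutation. That is, agent $i$'s service probability $x_i$ is non-decreasing in her bid, and she pays
\begin{equation}\label{e:pay}
 \int_0^{v_i}\big(x_i(v_i,\vals_{-i})-x_i(z,\vals_{-i})\big)\,dz
\end{equation}
in expectation \citep{M81}.

For digital goods the optimal ratio is $2.42\ldots$; the lower bound is due to \citet{GHKS04} and the upper bound to \citet{CGL14}. No better lower bound is known for downward-closed permutation environments. There, \citet{HH12a} obtained $30.4$ from consensus estimates and a profit extractor. \citet{HH12b} combined that extractor with biased sampling, generalizing an auction of \citet{FGHK02}, and stated a ratio of $11$. Variants of their auction by \citet{DHH13} and \citet{CGL15} brought the published ratio to $7.5$ and $6.51$.

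We first allow the partition into market and sample to be redesigned, and show that the optimal ratio of a \emph{stable partition rule} is $23/5$ (Theorem~\ref{t:partition}). The original auction comes within nine percent of this once its bias is retuned (Theorem~\ref{t:bspe}). We then allow any stable choice of market and target that does not depend on the environment, and prove a lower bound of $3$ (Theorem~\ref{t:screen}). Finally we drop the extractor altogether, assume only that winners cannot evict each other, and prove a lower bound of $2.55$ (Theorem~\ref{t:evict}). We do not know whether the last two bounds are tight, and we do not improve the lower bound for unrestricted auctions.

Our restrictions are one-sided forms of non-bossiness \citep{SS81}. The last two proofs use the equal-revenue distribution in the manner of \citet{GHKS04}. A lower bound of $3$ under a different restriction, perfect consistency with a prediction, was given by \citet{LWZ23}. \citet{FGGS22} gave a lower bound on clock auctions for the objective of welfare.

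The profit extractor is parameterized by a target profile $\target$, padded with zeros. It computes an allocation $\tilde\xs$ that attains $\EFO(\target)$ and vanishes on the zeros. If the sorted bids of the market pointwise dominate $\target$, it serves the $j$th highest bidder with probability $\tilde x_j$. Otherwise it serves no one. Ties between agents are broken by a fixed order, including in the dominance test.

\begin{lemma}[\citealp{HH12a}]\label{l:extract}
For a fixed target $\target$ the profit extractor is incentive compatible. If the market dominates $\target$, its revenue is at least $\EFO(\target)$.
\end{lemma}

We record a partition as a word $w\in\{\lM,\lS\}^n$ whose $k$th letter says whether the $k$th highest bidder is in the market or the sample. Let $s_k=s_k(w)$ count the letters $\lS$ among the first $k$. The market dominates the sample exactly when $w$ is a \emph{ballot word}, i.e., when the \emph{height} $k-2s_k$ is non-negative for every $k$. When a market agent overtakes a sample agent, two adjacent letters $\lS\lM$ become $\lM\lS$. We call this an \emph{exchange}.

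\begin{definition}\label{d:partition}
A \emph{partition rule} gives, for each $n$, probabilities $P(w)$ of total at most one to the ballot words with a non-empty sample. With probability $P(w)$ its auction partitions the agents according to $w$ and runs the profit extractor on the market, with the sample as the target. With the remaining probability it runs the Vickrey auction, which serves the highest bidder, if feasible, at the second highest bid. The rule is \emph{stable} if no exchange decreases $P$.
\end{definition}

Stability permits arbitrary correlation between the agents' assignments. The auction of \citet{HH12b} is stable, as we check below. So is the partition rule of \citet{CGL15}, which begins every word with $\lM\lM$ and draws the other letters independently. The revenue of a stable rule is governed by the numbers
\[
 V_k=1+\sum\nolimits_w P(w)\,\big(s_k(w)-1\big).
\]

\begin{lemma}\label{l:lower}
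The auction of a stable partition rule is incentive compatible, and its revenue is at least $\EFO(\vals^{(2)})\cdot\min_{2\le k\le n}V_k/k$. Moreover, the increments $V_k-V_{k-1}=P(w_k=\lS)$ are non-decreasing in $k$.
\end{lemma}

\begin{proof}
Let $P_\vals(S)$ be the probability that the extractor is run with the set $S$ of agents as the sample. For $i\notin S$, let $e_i^S(\vals)$ be agent $i$'s allocation in that run. Her total allocation is a fixed multiple of her Vickrey allocation plus
\begin{equation}\label{e:terms}
 \sum\nolimits_{S\not\ni i}P_\vals(S)\,e_i^S(\vals).
\end{equation}
Both factors of each term are non-decreasing in $v_i$, the first by stability. This gives incentive compatibility. The payment \eqref{e:pay} is linear in the allocation rule. Since $P_\vals(S)$ is no larger at lower bids, the term for $S$ contributes at least $P_\vals(S)$ times her payment in the extractor.

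Let $\xs$ attain $\EFO(\vals^{(2)})$. Averaging its first two coordinates preserves feasibility and revenue, so assume $x_1=x_2$, and put $\Delta_k=x_k-x_{k+1}$. Suppose the sample has ranks $k_1<\dots<k_t$, and put $k_{t+1}=n+1$. The allocation $(x_{k_1},\dots,x_{k_t},0,\dots,0)$ is feasible. By Lemma~\ref{l:extract} the extractor therefore earns at least
\[
 \sum\nolimits_j j\,v_{k_j}(x_{k_j}-x_{k_{j+1}})\ \ge\ \sum\nolimits_{k\ge2}s_kv_k\Delta_k .
\]
The Vickrey auction earns at least $x_1v_2\ge\sum_{k\ge2}v_k\Delta_k$. Hence the revenue is at least $\sum_{k\ge2}V_kv_k\Delta_k$, while the benchmark is $\sum_{k\ge2}kv_k\Delta_k$.

For the last claim, the exchange at positions $k,k+1$ is injective and does not decrease $P$. Thus $P(w_kw_{k+1}=\lS\lM)\le P(w_kw_{k+1}=\lM\lS)$.
\end{proof}

The extractor can earn more than its target. For instance, a sample with a single low value turns it into a Vickrey auction on the market. The next lemma bounds the actual revenue.

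\begin{lemma}\label{l:upper}
Fix a stable partition rule and $2\le k\le L\le n$. Let $\rho_k(w)=s_k$ if $s_L\ge k$, and $\rho_k(w)=\max\{1,s_L\}$ otherwise. For digital goods there are profiles with benchmark $k$ whose revenue exceeds $1+\sum_wP(w)(\rho_k(w)-1)$ by at most an arbitrarily small amount.
\end{lemma}

\begin{proof}
Let $v_j=1$ for $j\le k$, let $v_j=\delta$ for $k<j\le L$, and let $v_j=\delta^j$ for $j>L$, where $\delta$ is small.\footnote{The ties play no role; a slight perturbation makes the values distinct.} The benchmark is $k$ and the Vickrey auction earns $1$. The extractor serves the top $T$ market agents, where $T$ maximizes $T\tilde v_T$. Thus $T=s_k$ if $s_k\ge1$, and $T=\max\{1,s_L\}$ if $s_k=0$.

The terms of \eqref{e:terms} for the sample given by $w$ contribute at most $P(w)T$ to the revenue, since no value exceeds $1$. We have $T\le\rho_k(w)$ unless $s_k=0$ and $s_L\ge k$. In that case $T\ge k$, so an agent of value $1$ can lower her bid to anything above $\delta$ without changing the word or losing. These terms then contribute at most $P(w)n\delta$.
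\end{proof}

Stability pushes the sample toward the low ranks. We quantify this with the inequality of \citet{FKG71}: under the uniform distribution on a finite distributive lattice, an increasing function and a decreasing function have non-positive covariance.

\begin{lemma}\label{l:fkg}
Let $f(w)=s_3+4s_5-5$. For every $\epsilon>0$ there is an $L_0\ge5$ such that every stable partition rule satisfies
\[
 \sum\nolimits_{w:\,s_L=j}P(w)f(w)\le\epsilon\,P(s_L=j)
\]
for all $j$ and all $L$ with $L_0\le L\le n$.
\end{lemma}

\begin{proof}
We may assume $j\le L/2$. Put $N=L-j\ge L/2$, and let $\mathcal D$ be the set of ballot words with $N$ letters of each kind. Ordered by pointwise comparison of heights, $\mathcal D$ is a distributive lattice whose covering steps are the exchanges.

For a word $y$ of length $L$, let $Q(y)$ be the total probability of the words that begin with $y$. Define $F$ on $\mathcal D$ by $F(y\,\lS^{2N-L})=Q(y)$, and let $F=0$ on words not of this form. The prefixes $y$ that occur are exactly the ballot words with $s_L=j$. An exchange in a word of this form takes place inside $y$, so $F$ is increasing by stability. Since $f$ is decreasing, the sum in the lemma is at most $P(s_L=j)$ times the average of $f$ over $\mathcal D$.

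The number of ways to descend from height $h$ to height $0$ in $t$ steps without going negative is $\frac{h+1}{t+1}\binom{t+1}{(t-h)/2}$. Hence, as $N\to\infty$, a uniform word of $\mathcal D$ begins with a given five-letter ballot word of final height $h$ with probability tending to $(h+1)/32$. There are $1$, $4$, and $5$ such words of heights $5$, $3$, and $1$. Of these, respectively $0$, $2$, and $4$ have $s_3=1$, and the others have $s_3=0$. So the averages of $s_3$ and $s_5$ tend to $1/2$ and $9/8$, and the average of $f$ tends to $0$.
\end{proof}

\begin{theorem}\label{t:partition}
There is a stable partition rule whose auction is a $23/5$-approximation in downward-closed permutation environments. No stable partition rule has a smaller ratio, even for digital goods.
\end{theorem}

\begin{proof}
Suppose a stable rule always earns a fraction $c$ of the benchmark. Fix $\epsilon>0$ and a large integer $K$, and let $L_t=L_0K^t$ and $n=L_K$. The $K$ events $\{s_{L_t}\le4<s_{L_{t+1}}\}$, for $0\le t<K$, are disjoint. Choose one of probability at most $1/K$, and put $L=L_t$.

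An exchange within the first $KL$ positions preserves $s_{KL}$. As in Lemma~\ref{l:lower}, the numbers $P(w_k=\lS,\ s_{KL}\le4)$ are therefore non-decreasing for $k\le KL$. They sum to at most $4$, so the first $L$ of them sum to at most $4/K$. It follows that $P(s_L\ge2,\ s_{KL}\le4)\le2/K$, and hence that
\[
 P(2\le s_L\le4)\le3/K .
\]
Add the bound of Lemma~\ref{l:upper} for $k=3$ to four times the bound for $k=5$:
\[
 23c\ \le\ 5+\sum\nolimits_wP(w)\big(\rho_3(w)+4\rho_5(w)-5\big).
\]
The expression in parentheses is $0$ if $s_L\le1$, at most $13$ if $2\le s_L\le4$, and $f(w)$ if $s_L\ge5$. Lemma~\ref{l:fkg} gives $23c\le5+39/K+\epsilon$. Thus $c\le5/23$.

For the matching rule we use the simple random walk conditioned to stay non-negative \citep[see][]{P75}. It starts at $0$, and from height $h$ it steps down with probability $h/(2h+2)$ and up otherwise. It produces the ballot word $w$ with probability $2^{-n}(n-2s_n+1)$. For $s_n\ge1$ put
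\[
 P(w)=\tfrac{16}{23}\cdot2^{-n}(n-2s_n+1).
\]
Exchanges leave $P$ unchanged, so the rule is stable. Steps $2$, $3$, and $4$ of the walk go down with probabilities $1/4$, $1/4$, and $5/16$. Since $V_1\ge7/23$, we get $V_2\ge11/23$ and $V_3\ge15/23$. By Lemma~\ref{l:lower} every later increment is at least $5/23$, so $V_k\ge5k/23$ for all $k\ge2$.
\end{proof}

We now locate the original auction, $\BSPE_p$, relative to this limit. It places each agent independently in group $A$, $B$, or $C$ with probabilities $p$, $p$, and $1-2p$. Whichever of $A$ and $B$ holds the highest bidder of $A\cup B$ joins $C$ to form the market, and the other is the sample. If the sample is empty or dominance fails, so that the extractor rejects everyone, the Vickrey auction is run.

\begin{theorem}\label{t:bspe}
$\BSPE_{2/5}$ is a $5$-approximation in downward-closed permutation environments. For digital goods, the ratio of $\BSPE_{2/5}$ exceeds $4.99$ and the ratio of $\BSPE_{0.26}$ exceeds $12.1$.\footnote{The last statement contradicts the ratio of $11$ in Theorem~1 of \citet{HH12b}. Their proof takes the second highest agent to be in the sample with probability $p$. Once $A$ and $B$ are named according to their highest bids, this probability is $2p^2$.}
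\end{theorem}

\begin{proof}
Put $q=1-p$, $u=1-2p$, and $r=p/q$. The letters are $\lM$ up to and including the first agent of $A\cup B$. After that they are independently $\lS$ with probability $p$. The probability that the first $a$ letters are $\lM$ and include an agent of $A\cup B$ is
\[
 b(a,0)=\sum\nolimits_{g<a}u^g\cdot2p\cdot q^{a-1-g}=2(q^a-u^a).
\]
A ballot word that begins with $\lM^a\lS$ thus has $P(w)=2\big(1-(u/q)^a\big)p^{s_n}q^{n-s_n}$. An exchange does not decrease $a$, so the rule is stable. We regard $w$ as the beginning of an infinite random word. Once the letters are independent, the probability of \emph{ruin} (ever reaching height $-1$) from height $h$ is $r^{h+1}$.

Apply Lemma~\ref{l:upper} with $k=2$ and $L=n\to\infty$. The bound on the revenue tends to the probability of ruin plus the probability that $w_2=\lS$ without ruin. This is
\[
 \sum\nolimits_{g\ge0}2p\,u^gr^{g+2}+2p^2(1-r)=\frac{2pr^2}{1-ur}+2p^2(1-r).
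\]
At $p=0.26$ it is less than $0.165$, while the benchmark is $2$. The ratio exceeds $12.1$.

Now let $p=2/5$. By Lemma~\ref{l:lower} it suffices to show $V_k\ge k/5$ for $2\le k\le n$. Let $Z_k=\Prob[s_k=0]=2q^k-u^k$. For $1\le j\le k/2$, let $b(k,j)$ be the probability that the first $k$ letters form a ballot word with $s_k=j$. Then $b(k,j)=q\,b(k-1,j)+p\,b(k-1,j-1)$, where $b(k,j)=0$ for $j>k/2$. For every $n\ge k$,
\[
 V_k\ \ge\ U_k:=1-Z_k+\sum\nolimits_{j\ge2}(j-1)\,b(k,j)\,\big(1-r^{k-2j+1}\big).
\]
The following table settles $4\le k\le7$. Its last column is rounded down and the others are exact.
\[
\begin{array}{c|llll|l|l}
k&b(k,0)&b(k,1)&b(k,2)&b(k,3)&Z_k&U_k\\\hline
4&0.256&0.4352&0.1792&0&0.2576&0.8021\\
5&0.15488&0.36352&0.2816&0&0.1552&1.0012\\
6&0.093184&0.280064&0.314368&0.11264&0.093248&1.2030\\
7&0.0559616&0.205312&0.3006464&0.1933312&0.0559744&1.40009
\end{array}
\]
Also $V_8-V_7\ge p\sum_{j=0}^3b(7,j)(1-r^{7-2j})>0.202$. The increments are non-decreasing, so this settles $k\ge8$.

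For $k=2,3$ we have $V_k=1-Z_k+Z_n+R_k$, where $R_k$ is the probability that $s_k=0$ and ruin occurs by step $n$. Since $Z_2=0.68$ and $Z_3=0.424$, we need $Z_n+R_2\ge0.08$ and $Z_n+R_3\ge0.024$. Ruin at steps $5,7,9$ contributes at least $0.64$ times $p^3,\,3p^4q,\,9p^5q^2$ to $R_2$. So $R_2>0.07$ for $n\ge7$ and $R_2>0.09$ for $n\ge9$. Ruin at steps $7,9,11$ contributes at least $0.416$ times $p^4,\,4p^5q,\,14p^6q^2$ to $R_3$. So $R_3>0.02$ for $n\ge9$ and $R_3>0.029$ for $n\ge11$. Finally $Z_n$ is decreasing, with $Z_6>0.09$, $Z_8>0.03$, and $Z_{10}>0.01$. Both inequalities therefore hold for all $n$.

For tightness at $p=2/5$, apply Lemma~\ref{l:upper} with $k=7$ and $L=n\to\infty$. In the limit the revenue is at most $U_7+Z_7r^8<1.4023<7/4.99$.
\end{proof}

To do better than $23/5$ one might rescale the sample, choose the partition from the bids themselves rather than their ranks, or replace the sample by a consensus estimate. The next definition allows all of these.

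\begin{definition}\label{d:screen}
An \emph{oblivious screening auction} is an incentive compatible auction with the following two steps.
\begin{enumerate}
\item From the bids, and without knowledge of the environment, draw a random market $M$ and target $\target$. This step must be \emph{stable}: for each agent $i$ and measurable set $\mathcal T$ of targets, $\Prob[i\in M,\ \target\in\mathcal T]$ is non-decreasing in $v_i$.
\item From $\target$ and the environment, choose a non-increasing $\tilde\xs\in X$. Give the agents of $M$ distinct positions, with the highest bidder overall in position $1$ if she is in $M$. Serve the agent in position $j$ with probability $\tilde x_j$, and reject the agents outside $M$.
\end{enumerate}
\end{definition}

A failed dominance test is represented by $M=\emptyset$. The Vickrey auction is represented by a market containing only the highest bidder and the target $(1,0,\dots,0)$. The class thus contains the auctions of all stable partition rules. It also contains the consensus auction of \citet{HH12a}, with the cross-checked agents as the market.

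From here on agents are indexed by identity rather than rank. The \emph{equal-revenue distribution} on $[a,b]$ has $\Prob[v\ge z]=a/z$ for $a\le z\le b$. We need two standard facts about it.

\begin{lemma}\label{l:er}
An agent with an equal-revenue value on $[a,b]$ who faces the allocation rule $x(\cdot)$ has expected payment $a\,x(b)-\int_0^ax(z)\,dz$. The smaller of two independent such values has mean $a(2-a/b)$.
\end{lemma}

\begin{proof}
We have $\E[v\,x(v)]=a\,x(b)+\int_a^b\frac az\,x(z)\,dz$ and $\E\int_0^vx(z)\,dz=\int_0^ax(z)\,dz+\int_a^b\frac az\,x(z)\,dz$. The payment is their difference. The mean of the minimum is $a+\int_a^b(a/z)^2\,dz$.
\end{proof}

Our hard environments force a choice between a few agents and many. For $2\le m\le n$, let $\mathcal E_{n,m}$ be the environment in which a set is feasible if it has at most two agents or is contained in $D$, a uniformly random set of $m$ agents.

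\begin{lemma}\label{l:conflict}
In $\mathcal E_{n,m}$, every $\xs\in X$ and every set $J$ of coordinates satisfy
\[
 \sum\nolimits_{j\in J}x_j\ \le\ 2+\sqrt m+\frac{m^2}n+(1-x_1)\,\frac{|J|\,m}n .
\]
\end{lemma}

\begin{proof}
If more than two agents are served, then agent $1$ is unserved or lies in $D$. This event $G$ thus has probability at most $1-x_1+m/n$. The variable $|J\cap D|$ is hypergeometric, with mean $\mu=|J|m/n\le m$ and variance at most $m$. The number served in $J$ is at most $2+\mu\mathbf 1_G+\big||J\cap D|-\mu\big|$. Take expectations.
\end{proof}

Suppose one agent has a high value and all others have low values. An oblivious auction does not know $m$, so at most scales it cannot charge the high agent what the crowd is worth. It must then sell to the crowd, and stability makes it keep doing so when a second high value appears.

\begin{lemma}\label{l:tradeoff}
Suppose that in every $\mathcal E_{n,m}$ the revenue of an oblivious screening auction is always at least $\alpha$ times the envy-free optimal revenue without the highest agent, and at least $\gamma$ times the second highest value, where $\alpha,\gamma\ge0$. Then $\alpha+\gamma\le1$.
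\end{lemma}

\begin{proof}
Randomly relabeling the agents preserves all the hypotheses, so assume the auction is symmetric. Fix an integer $L\ge2$ and let $n=L^{4L^3+1}$. Let $\sigma(z)$ be the probability that $1\in M$ on the profile $(z,1,\dots,1)$. It is non-decreasing and does not depend on the environment. The intervals $[m/L,\,L^2m]$ for $m=L^4,L^8,\dots,L^{4L^3}$ are disjoint. So for one of these $L^3$ choices of $m$,
\[
 \sigma(L^2m)-\sigma(m/L)\le L^{-3}.
\]
Use the environment $\mathcal E_{n,m}$, and put
\[
 \theta_i(\vals)=\E\big[(1-\tilde x_1)\,\mathbf 1\{i\in M\}\big].
\]
Since $1-\tilde x_1$ is a non-negative function of the target, stability makes $\theta_i$ non-decreasing in $v_i$. Also
\begin{equation}\label{e:cap}
 x_i(\vals)\ \le\ \Prob[i\in M]-\theta_i(\vals),
\end{equation}
with equality for a unique highest bidder.

Consider the profile $(z,1,\dots,1)$ with $m/L\le z\le L^2m$. By the equality in \eqref{e:cap}, agent $1$'s allocation increases by at most $L^{-3}$ over this range of bids. By \eqref{e:pay} she pays at most $m/L+L^2m\cdot L^{-3}=2m/L$. The other agents pay at most their total allocation. Apply Lemma~\ref{l:conflict} to $\tilde\xs$ and the positions they occupy. Each of $2$, $\sqrt m$, and $m^2/n$ is at most $m/L$, so by symmetry this total is at most $3m/L+m\,\theta_2(z,1,\dots,1)$. The envy-free revenue without agent $1$ is at least $m-1$. Therefore
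\[
 \theta_2(z,1,\dots,1)\ \ge\ \theta:=\alpha(1-1/m)-5/L .
\]

Now put $a=Lm$. Draw $v_1$ and $v_2$ independently from the equal-revenue distribution on $[a,La]$, and keep the other values at $1$. By monotonicity and symmetry, $\theta_1(\vals)$ and $\theta_2(\vals)$ are always at least $\theta$. By \eqref{e:cap} and Lemma~\ref{l:er}, each of the two agents pays at most $a(1-\theta)$ in expectation. The others pay at most $m$ in total. Hence
\[
 \gamma\,a\,(2-1/L)\ \le\ 2a(1-\theta)+a/L .
\]
Divide by $2a$ and let $L\to\infty$.
\end{proof}

\begin{theorem}\label{t:screen}
No oblivious screening auction has approximation ratio less than $3$ in downward-closed permutation environments.
\end{theorem}

\begin{proof}
The benchmark is at least the envy-free optimal revenue without the highest agent. In $\mathcal E_{n,m}$ it is also at least twice the second highest value. A $\beta$-approximation thus satisfies Lemma~\ref{l:tradeoff} with $\alpha=1/\beta$ and $\gamma=2/\beta$.
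\end{proof}

\citet{HH12b} derive their ratio as $1/\alpha+1/\gamma$ from two guarantees of the kind in Lemma~\ref{l:tradeoff}. The lemma shows that this way of combining guarantees cannot certify a ratio below $4$ for any oblivious screening auction.

Our last bound allows the auction to know the environment and assumes no extractor.

\begin{definition}\label{d:evict}
An incentive compatible digital goods auction is \emph{eviction-free} if, for all $i\ne j$, the probability that $i$ and $j$ both win is non-decreasing in $v_i$.
\end{definition}

This holds for every distribution over deterministic truthful auctions in which a winner who raises her bid does not turn another winner into a loser. It holds for the auctions of stable partition rules. It also holds for randomized ascending clock auctions \citep{MS20}: a winner with a higher value accepts the same offers, so the outcome is the same.

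\begin{lemma}\label{l:pair}
If an eviction-free auction always earns a fraction $c$ of the benchmark, then on every profile any two agents both win with probability at most $1-2c$.
\end{lemma}

\begin{proof}
Suppose $i$ and $j$ both win with probability $\eta$ on a profile with largest value $m$. Redraw their values independently from the equal-revenue distribution on $[a,b]$, where $a>m$. Whatever the other draws, each wins with probability at least $\eta$ at every bid above $m$. By Lemma~\ref{l:er},
\[
 c\cdot2a(2-a/b)\ \le\ 2\big(a-(a-m)\eta\big)+nm .
\]
Let $b\to\infty$ and then $a\to\infty$.
\end{proof}

Lemma~\ref{l:pair} acts as a supply constraint that the benchmark does not face. We exploit it with a distribution that has, on average, three agents at its top value. To evaluate the benchmark we use the ballot theorem for a unit-rate Poisson process $N_t$: for $z>1$, the probability that $N_t<zt$ for all $t>0$ is $1-1/z$ \citep{T67}.

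\begin{lemma}\label{l:poisson}
The variable $Y=\sup_{t\ge3}N_t/t$ has $\E[Y]>1.448$.
\end{lemma}

\begin{proof}
Almost surely $N_t/t\to1$, so $Y\ge1$. For $z>1$, we have $Y\ge z$ exactly when the last solution of $N_t=zt$ is at least $3$. The last solution is $t=j/z$ with probability $\Prob[N_{j/z}=j](1-1/z)$. Integrating over $z$ and substituting $t=j/z$ gives
\[
 \E[Y]=1+\sum_{j>3}\int_3^j\frac{j-t}{t^2}\,\Prob[N_t=j]\,dt
 =1+\int_3^\infty\frac{\Prob[N_t=\lfloor t\rfloor]}t\,dt .
\]
The second equality holds because $j\,\Prob[N_t=j]=t\,\Prob[N_t=j-1]$, so the sum over $j>t$ telescopes.

On $[j,j+1]$ the function $\sqrt t\,\Prob[N_t=j]$ is log-concave. Its values at the endpoints are $\sqrt i\,i^ie^{-i}/i!$ for $i=j$ and $i=j+1$. For $i\ge3$, Stirling's formula bounds these below by $e^{-1/36}/\sqrt{2\pi}$. Hence $\E[Y]\ge1+e^{-1/36}\sqrt{2/(3\pi)}>1.448$.
\end{proof}

\begin{theorem}\label{t:evict}
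Every eviction-free digital goods auction, and in particular every randomized ascending clock auction, has approximation ratio greater than $2.55$.
\end{theorem}

\begin{proof}
Suppose the auction always earns a fraction $c$ of the benchmark. Draw $t_1,\dots,t_n$ independently and uniformly from $[0,n]$, and put $v_i=3/\max\{t_i,3\}$. These values are equal-revenue on $[3/n,1]$. For each fixed $J$, the $J$ smallest $t_i$ converge in distribution, as $n\to\infty$, to the first $J$ points of a Poisson process. Restrict the benchmark to at most $J$ winners and then let $J\to\infty$. This shows that the expected benchmark has limit inferior at least $3\,\E[Y]>4.344$.

Let $N$ be the number of agents with value $1$, and let $W$ be the number of these who win. By Lemma~\ref{l:er}, agent $i$'s expected payment is at most $\frac3n\E[x_i(1,\vals_{-i})]$, which is the probability that she has value $1$ and wins. The expected revenue is therefore at most $\E[W]$.

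For every integer $j\ge1$ we have $(W-j)(W-j-1)\ge0$, that is, $W\le\frac{j+1}2+\frac{W(W-1)}{2j}$. Lemma~\ref{l:pair} gives
\[
 \E[W\mid\vals]\ \le\ \frac{j+1}2+(1-2c)\,\frac{N(N-1)}{2j}.
\]
Use $W=0$ when $N=0$, and take $j=1$ for $1\le N\le3$, $j=2$ for $N\in\{4,5\}$, and $j=3$ for $N\ge6$. As $n\to\infty$, the variable $N$ converges to a Poisson variable of mean $3$ and $\E[N(N-1)]\to9$. Thus
\begin{align*}
 4.344\,c\ &\le\ \big(2-16.7\,e^{-3}\big)+(1-2c)\big(1.5+18.75\,e^{-3}\big)\\
 &\le\ 1.169+2.434\,(1-2c),
\end{align*}
where $1-2c\ge0$ by Lemma~\ref{l:pair}. Rearranging gives $c\le3.603/9.212<1/2.55$.
\end{proof}

\end{document}
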